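\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathsf{D}}
\newcommand{\DML}{\mathsf{D}_{\mathrm{ML}}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DLA}{\mathsf{D}_{\mathrm{LA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\tv}{\mathbf{t}}

\begin{document}

\title{The Worst-Case Diversity Loss of $K$ Order Statistics\\ in Molecular Timing Channels With Unimodal Noise}
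\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-shot binary signaling over a molecular timing channel in which many particles are released together and the receiver keeps only $K$ arrival times, whose ranks are fixed in advance. Murin, Farsad, Chowdhury, and Goldsmith found the diversity gains of the first and the last arrival, and showed that one of them equals the maximum-likelihood (ML) gain when the delay density is monotone. We give a guarantee for every unimodal delay density. If the ML gain is $d$ and $K\ge2$, then suitable ranks lose at most an absolute constant times
\[
\min\Big\{\frac{d+\log K}{K},\ (1+d)^{2/3}\Big(\frac{d+\log K}{K}\Big)^{4/3}\Big\}.
\]
For all $d\ge1$ and $K\ge2$, some unimodal density forces a loss of this order for every choice of ranks. For each fixed $d>0$ the worst-case loss is $\Theta((\log K/K)^{4/3})$. The worst density depends on $K$: on a fixed unimodal channel the loss is $O(K^{-2}\log^4K)$. For any density that is positive exactly on an interval, we also give the exact diversity gain of $K$ order statistics, and necessary and sufficient conditions for the first or last arrival to attain the ML gain.
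\end{abstract}

\section{Introduction}

A molecular timing channel carries a message in the instant at which particles are released. Each particle reaches the receiver after a random delay, which is L\'evy distributed under free diffusion \cite{murinSP} and inverse Gaussian (IG) under diffusion with drift \cite{sri12}. Releasing $M$ particles at once makes the probability of error exponentially small in $M$, and the exponent is called the \emph{system diversity gain} \cite{murinGC,murin18}. The maximum-likelihood (ML) detector has the largest gain, but in general it must time every arrival. This paper asks how much is lost by a receiver that times only $K$ of them.

Murin, Farsad, Chowdhury, and Goldsmith \cite{murin18}, extending \cite{murinSP,murinGC}, treated the first arrival (FA) and the last arrival (LA) for unimodal delay densities. They computed both gains, assuming that the extreme arrival itself has a unimodal density for large $M$. They proved that the FA detector is equivalent to ML for decreasing delay densities, and the LA detector for increasing ones. For the L\'evy and IG densities and their truncations they found numerically that the better of the two is close to ML. They left other order statistics unanalyzed, and gave no bound on the loss for densities that are not monotone.

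We bound the loss over the whole unimodal class, without smoothness or moment conditions. Let $d$ be the ML gain, let $\D_K$ be the best gain obtainable from $K\ge2$ arrivals of predetermined ranks, and put
\begin{equation}\label{eq:Psi}
\Psi(d,K)\triangleq\min\Big\{\frac{d+\log K}{K},\ (1+d)^{2/3}\Big(\frac{d+\log K}{K}\Big)^{4/3}\Big\}.
\end{equation}
Our main result (Thms.~\ref{thm:ach} and \ref{thm:conv}) is that, for absolute constants $c,C>0$,
\begin{equation}\label{eq:main}
c\min\{1,d\}\,\Psi(d,K)\ \le\ \sup\,(d-\D_K)\ \le\ C\,\Psi(d,K),
\end{equation}
where the supremum is over unimodal channels with ML gain $d$. The bounds match in both parameters for $d\ge1$, and in $K$ for every fixed $d>0$.

The starting point is an exact formula for the gain of any $K$ order statistics (Thm.~\ref{thm:exact}). It contains the FA and LA formulas of \cite{murin18} and removes their unimodality hypotheses. We also replace monotonicity by a necessary and sufficient condition for the FA or LA gain to be optimal (Thm.~\ref{thm:iff}). The FA condition always fails for L\'evy and IG delays. For the untruncated densities, the FA detector even keeps a vanishing fraction of the ML gain as the two release times approach each other. Intermediate arrivals are therefore needed for a general guarantee.

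Inference from a few order statistics goes back at least to Mosteller \cite{mosteller}. Eubank \cite{eubank} gave asymptotically optimal quantile spacings for estimation, and Benitz and Bucklew \cite{benitz} gave asymptotically optimal quantizers for detection. These theories concern a fixed regular model, where the loss is typically of order $K^{-2}$. We borrow from them the device of placing points according to a point density. The large deviations of sample quantiles are known \cite{hashorva,bignozzi}, and the functions $I_0,I_1$ in Thm.~\ref{thm:exact} are the rate functions of that theory.

More recently, reverse data processing inequalities \cite{pensia} have been applied to location families by Compton and Valiant \cite{compton}. Wang and Gao \cite{wang} determine, up to constants, the Hellinger modulus of a symmetric log-concave location family from dyadic quantiles. Di Tillio, Ottaviani, and S{\o}rensen \cite{ditillio} compare the informativeness of order statistics under a monotone likelihood ratio. To our knowledge, none of these works bounds the additive loss in error exponent uniformly over unimodal densities, whose likelihood ratios may oscillate arbitrarily often.

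Section~\ref{sec:model} sets up the model. Section~\ref{sec:exact} computes the exact gains, and Section~\ref{sec:loss} proves \eqref{eq:main}. Section~\ref{sec:ex} treats specific densities, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

{\bf\slshape Notation:} Logarithms are natural, $0\log0=0$, and $\KL(\cdot\|\cdot)$ is relative entropy. We write $[x]_a^b=\min\{b,\max\{a,x\}\}$. The relation $\alpha\lesssim\beta$ means that $\alpha\le C\beta$ for an absolute constant $C$. The \emph{variation} of a function is its total variation on the real line.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{murin18}. The release time $X$ is uniform on $\{0,\Delta\}$, where $\Delta>0$, and the arrival times are
\[
Y_m=X+Z_m,\qquad m=1,\dots,M.
\]
The delays $Z_m$ are i.i.d.\ and independent of $X$, with density $f$ and distribution function $F$. The receiver knows $f$, $\Delta$, and $M$. A detector with error probability $P_\varepsilon^{(M)}$ has diversity gain $\lim_{M\to\infty}-M^{-1}\log P_\varepsilon^{(M)}$.

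\begin{definition}
Let $Y_{(1)}<\dots<Y_{(M)}$ be the ordered arrivals. A \emph{$K$-arrival detector} applies the ML rule to $(Y_{(r_1)},\dots,Y_{(r_K)})$, where the ranks $r_1<\dots<r_K$ may depend on $f,\Delta,M$ but not on the arrivals. It has \emph{levels} $\uv=(u_1,\dots,u_K)$ if $r_k/M\to u_k$ for each $k$.
\end{definition}

The number $K$ is fixed as $M\to\infty$. Every vector with $0\le u_1\le\dots\le u_K\le1$ occurs as the levels of some detector.

\subsection{The Random Propagation Model}

Throughout, $f$ is positive on $(0,\tau)$ and zero elsewhere, where $\Delta<\tau\le\infty$. Another left endpoint can be removed by a translation, and if $\tau\le\Delta$ then any one arrival determines $X$.

\begin{definition}
The density $f$ is \emph{unimodal} if $\{f>a\}$ is an interval, possibly empty, for every $a\ge0$.
\end{definition}

Unimodality is not used in Section~\ref{sec:exact}. For $i\in\{0,1\}$, let $f_i(y)=f(y-i\Delta)$, and let $P_i$ be the law with density $f_i$. The common support of the two laws is $\cS=(\Delta,\tau)$. We put $\Lambda=\log(f_1/f_0)$, allowing the values $\pm\infty$ where exactly one density vanishes.

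\section{System Diversity Gain of the ML and $K$-Arrival Detectors}\label{sec:exact}

\subsection{The ML Detector}

The function $\Phi(s)=\int_\cS f_0^{1-s}f_1^s$ is positive, continuous, and convex on $[0,1]$. The benchmark is Chernoff's theorem.

\begin{proposition}[\cite{chernoff}; see also {\cite[Prop.~1]{murin18}}]\label{prop:ML}
The ML detector has diversity gain $\DML=-\log\min_{0\le s\le1}\Phi(s)$.
\end{proposition}

\subsection{The $K$-Arrival Detector}

Given levels $\uv$, set $u_0=0$, $u_{K+1}=1$, and $w_k=u_{k+1}-u_k$ for $0\le k\le K$. Let
\[
\cT=\{\tv:\Delta<t_1<\dots<t_K<\tau\}.
\]
A vector $\tv\in\cT$ cuts the line into cells $\cJ_k=(t_k,t_{k+1})$, where $t_0=-\infty$ and $t_{K+1}=\infty$. Each cell has positive probability under both laws. Define
\[
I_i(\uv,\tv)=\sum_{k=0}^K w_k\log\frac{w_k}{P_i(\cJ_k)},\qquad i=0,1.
\]

\begin{theorem}\label{thm:exact}
A $K$-arrival detector with levels $\uv$ has diversity gain
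\begin{equation}\label{eq:exact}
\D(\uv)=\inf_{\tv\in\cT}\ \max\{I_0(\uv,\tv),I_1(\uv,\tv)\}.
\end{equation}
This quantity is continuous in $\uv$.
\end{theorem}

\begin{IEEEproof}
Define $\D(\uv)$ by \eqref{eq:exact}. As an infimum of continuous functions, it is upper semicontinuous. Let $\uv'\to\uv$, and put $\kappa=\min_{k:w_k>0}w_k'/w_k$, so that $\kappa\to1$. With $\mathrm{Ent}$ denoting entropy, the nonnegativity of $-\log P_i(\cJ_k)$ gives
\[
I_i(\uv',\tv)+\mathrm{Ent}(\wv')\ge\kappa\big(I_i(\uv,\tv)+\mathrm{Ent}(\wv)\big)\quad\text{for all }\tv,i.
\]
Hence $\liminf\D(\uv')\ge\D(\uv)$, and $\D$ is continuous.

Set $r_0=0$, $r_{K+1}=M+1$, $n_k=r_{k+1}-r_k-1$, and $n=\sum_kn_k=M-K$. Let $\uv^M$ be the levels with increments $n_k/n$; then $\uv^M\to\uv$. Write $a_i(\tv)=\prod_{k=1}^Kf_i(t_k)$. Given $X=i\Delta$, the retained arrivals have the following density at $\tv\in\cT$:
\[
\frac{M!}{\prod_kn_k!}\,a_i(\tv)\prod_{k=0}^KP_i(\cJ_k)^{n_k}=c_M\,a_i(\tv)\,e^{-nI_i(\uv^M,\tv)}.
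\]
Here $c_M$ depends on neither $i$ nor $\tv$, and $|\log c_M|\le(K+1)\log(M+1)$ by the usual bounds on the size of a type class \cite[Thm.~11.1.3]{cover}. Outside $\cT$, at least one of the two joint densities vanishes almost everywhere. Therefore
\begin{equation}\label{eq:Pe}
P_\varepsilon^{(M)}=\frac{c_M}{2}\int_\cT\min_i\big\{a_i(\tv)e^{-nI_i(\uv^M,\tv)}\big\}\,d\tv.
\end{equation}
The integrand is at most $(a_0+a_1)e^{-n\D(\uv^M)}$, so $P_\varepsilon^{(M)}\le c_Me^{-n\D(\uv^M)}$. By continuity, the lower limit of the exponent is at least $\D(\uv)$.

Conversely, fix $\tv\in\cT$ and $\xi>0$. On some fixed neighborhood of $\tv$, and for all large $M$, both functions $I_i(\uv^M,\cdot)$ are at most $\max_iI_i(\uv,\tv)+\xi$. The integral of $\min\{a_0,a_1\}$ over this neighborhood is positive. By \eqref{eq:Pe}, the upper limit of the exponent is at most $\max_iI_i(\uv,\tv)+\xi$. Now take the infimum over $\tv$ and $\xi$.
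\end{IEEEproof}

We define $\D_K=\max_\uv\D(\uv)$. Passing to subsequences shows that ranks without limiting levels do no better. An additional observation cannot increase the error, so $\D_K\le\D_{K+1}\le\DML$.

\subsection{The FA and LA Detectors}

\begin{corollary}\label{cor:ext}
If all levels are $0$, or all are $1$, the gain is, respectively,
\[
\DFA=-\log(1-F(\Delta))=-\log\Phi(0),\qquad \DLA=-\log F(\tau-\Delta)=-\log\Phi(1).
\]
If all levels belong to $\{0,1\}$ and both values occur, the gain is $\max\{\DFA,\DLA\}$.
\end{corollary}

\begin{IEEEproof}
One cell has weight one, and the infimum in \eqref{eq:exact} is approached by enlarging it. In the three cases it increases to $(\Delta,\infty)$, $(-\infty,\tau)$, and $\cS$.
\end{IEEEproof}

Thus keeping a fixed number of the earliest or latest arrivals, an extension raised in \cite{murin18}, adds no diversity. The next theorem says exactly when the extremes suffice.

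\begin{theorem}\label{thm:iff}
We have $\DFA=\DML$ if and only if $\int_\cS f_0\Lambda\ge0$, and $\DLA=\DML$ if and only if $\int_\cS f_1\Lambda\le0$. The first integral may be $-\infty$ and the second may be $+\infty$.
\end{theorem}

\begin{IEEEproof}
By convexity, $\Phi$ is minimized at $0$ exactly when $\Phi'(0+)\ge0$. As $s\downarrow0$, the function $f_0(e^{s\Lambda}-1)/s$ decreases to $f_0\Lambda$ on $\cS$, and it is integrable at $s=1$. Monotone convergence gives $\Phi'(0+)=\int_\cS f_0\Lambda$. Apply Proposition~\ref{prop:ML} and Corollary~\ref{cor:ext}. The argument at $s=1$ is symmetric.
\end{IEEEproof}

For monotone $f$, the function $\Lambda$ has one sign on $\cS$, and we recover \cite[Cors.~1 and 2]{murin18}.

\section{The Loss of Detection Based on Order Statistics}\label{sec:loss}

\subsection{Achievability}

In \eqref{eq:exact} the receiver selects the weights of the cells but not their endpoints. Levels placed exactly at the jumps of $\Lambda$ can miss those jumps, because moving the endpoints by $\delta$ on the probability scale may cost only order $\delta^2$ in the exponent. We therefore spread the levels around the places where $\Lambda$ varies, using a kernel whose quadratic tails match this cost.

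\begin{theorem}\label{thm:ach}
Let $f$ be unimodal, $d=\DML$, and $K\ge2$.
\begin{enumerate}
\item The equally spaced levels $u_k=(k-1)/(K-1)$ satisfy
\[
d-\D(\uv)\le\frac{16(d+2\log K)}{K-1}+\frac4{K^2}.
\]
\item The best levels satisfy $d-\D_K\lesssim\Psi(d,K)$.
\item If $\Phi$ is minimized at $s\in(0,1)$, then
\[
d-\D_K\lesssim\frac{(d+\log K)^4}{s^2(1-s)^2K^2}.
\]
If $\Phi$ is minimized at $0$ or $1$, then $\D_K=d$.
\end{enumerate}
\end{theorem}

If $\Phi$ is minimized at an endpoint, all claims follow from Corollary~\ref{cor:ext}. In the rest of this subsection, it is minimized at $s\in(0,1)$. Rescale time so that $\Delta=1$. Unimodality gives
\begin{equation}\label{eq:basic}
\min\{f_0,f_1\}\le1,\qquad\int\big|\min\{f_0,a\}-\min\{f_1,a\}\big|\le2a\quad(a>0).
\end{equation}
The first bound holds because $f\ge\min\{f(y-1),f(y)\}$ on $[y-1,y]$. The second follows by integrating over superlevel sets, since an interval and its unit translate differ by a set of length at most $2$.

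The argument below uses only \eqref{eq:basic} and the unimodality of $f_0$ and $f_1$. These properties are symmetric, so after exchanging the two densities if necessary we may assume $s\le1/2$. Put
\[
A=d+2\log K,\qquad B=1+d,\qquad\cU=\{\max\{f_0,f_1\}>e^{-A}\}.
\]
For $T\ge A$, let $\Lambda_T=[\Lambda]_{-T}^T$ on $\cU$ and $\Lambda_T=0$ elsewhere. Define
\[
\tilde\Lambda=\Lambda_{A/s},\qquad g=e^d\max\{e^{s\tilde\Lambda}f_0,\ e^{-(1-s)\tilde\Lambda}f_1\},\qquad\gamma=\int g.
\]
Let $G$ be the law with density $g/\gamma$, and let $\hat G$ be its distribution function. The first lemma collects what is needed from unimodality.

\begin{lemma}\label{lem:structure}
(a) For $T\ge A$, the variation of $\Lambda_T$ is at most $16T$.

(b) We have $1\le\gamma\le1+4K^{-2}$.

(c) For $T\ge4A$, the set $\cU\cap\{|\Lambda|>T\}$ is covered by six intervals, each of $G$-probability at most $16B/T+4K^{-2}$.
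\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:structure}.
\end{IEEEproof}

The second lemma weighs the displacement of the cells against the information lost inside them. Let $\omega_k(\phi)$ be the essential supremum minus the essential infimum of $\phi$ on $\cJ_k$.

\begin{lemma}\label{lem:cells}
Let $\tilde\Lambda=\Lambda'+\Lambda''$ with $\Lambda',\Lambda''$ bounded and measurable. For levels $\uv$ and $\tv\in\cT$, put $\delta=\max_k|\hat G(t_k)-u_k|$. Then
\[
d-\max_iI_i(\uv,\tv)\le\frac4{K^2}-2\delta^2+\frac s8\sum_kw_k\,\omega_k(\Lambda')^2+s\sum_kw_k\,\omega_k(\Lambda'').
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:cells}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:ach}]
For part 1, take $\Lambda'=0$ in Lemma~\ref{lem:cells}. We have $w_k\le1/(K-1)$, and Lemma~\ref{lem:structure}(a) gives $\sum_k\omega_k(\tilde\Lambda)\le16A/s$. This proves the bound.

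\emph{Choice of levels.} Fix $T\ge4A$, and put
\[
T'=\min\{T,A/s\},\qquad\Lambda'=\Lambda_{T'},\qquad\Lambda''=\tilde\Lambda-\Lambda'.
\]
Normalizing the variation measure of $\Lambda'$ gives a probability measure $\nu$, independent of $\tv$, such that $\omega_k(\Lambda')\le16T'\nu(\cJ_k)$. If that variation measure is zero, any $\nu$ will do. Since $\Lambda''$ is a $1$-Lipschitz function of $\tilde\Lambda$, its variation is at most $16A/s$. It vanishes outside the six intervals of Lemma~\ref{lem:structure}(c). Choose a point $y_j$ in the $j$th interval, arbitrarily if that interval is empty. Set
\[
h=\frac3{K-1},\qquad\sigma=640ATh,\qquad\mu=\frac{16B}T+1920Ah.
\]
Since $A>1$, we have $h\le\min\{\sigma,\mu\}$, and each of the six intervals has $G$-probability at most $\mu$.

For $a>0$, the probability density $\chi_a(z)=a/(2(a+|z|)^2)$ satisfies
\begin{equation}\label{eq:kernel}
\chi_a(z)\ge\frac a{20(a^2+\delta^2)}\qquad\text{whenever }|z|\le\delta+2a,\ \delta\ge0,
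\end{equation}
because $(3a+\delta)^2\le10(a^2+\delta^2)$. On $[0,1]$, define
\[
\lambda(z)=1+\int\chi_\sigma(z-\hat G(y))\,\nu(dy)+\frac16\sum_{j=1}^6\chi_\mu(z-\hat G(y_j)).
\]
Let $0=u_1<\dots<u_K=1$ divide the integral of $\lambda$ into equal parts. That integral is at most $3$, so $w_0=w_K=0$ and
\begin{equation}\label{eq:equal}
w_k\le\int_{u_k}^{u_{k+1}}\lambda\le h,\qquad1\le k<K.
\end{equation}

\emph{Bounding the loss.} Fix $\tv\in\cT$, with $\delta$ as in Lemma~\ref{lem:cells}. If $1\le k<K$, $y\in\cJ_k$, and $z\in[u_k,u_{k+1}]$, then $|z-\hat G(y)|\le h+\delta$. Applying \eqref{eq:kernel} and \eqref{eq:equal} to the second term of $\lambda$ gives $w_k\nu(\cJ_k)\le20h(\sigma^2+\delta^2)/\sigma$. Since $sT'^2\le AT$ and $\sum_k\nu(\cJ_k)\le1$,
\begin{equation}\label{eq:loss1}
\frac s8\sum_kw_k\,\omega_k(\Lambda')^2\le32AT\sum_kw_k\nu(\cJ_k)^2\le\sigma^2+\delta^2.
\end{equation}
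If $w_k\omega_k(\Lambda'')>0$, then $\cJ_k$ meets one of the six intervals, say the $j$th. In that case $|z-\hat G(y_j)|\le h+\delta+\mu$ on $[u_k,u_{k+1}]$. The third term of $\lambda$ now gives $w_k\le120h(\mu^2+\delta^2)/\mu$, and hence
\begin{equation}\label{eq:loss2}
s\sum_kw_k\,\omega_k(\Lambda'')\le1920Ah\,\frac{\mu^2+\delta^2}\mu\le1920Ah\mu+\delta^2.
\end{equation}
When \eqref{eq:loss1} and \eqref{eq:loss2} are inserted in Lemma~\ref{lem:cells}, the terms in $\delta$ cancel. Thus
\begin{equation}\label{eq:total}
d-\D(\uv)\le\frac4{K^2}+\sigma^2+1920Ah\mu\lesssim\frac{A^2T^2}{K^2}+\frac{AB}{KT}.
\end{equation}

\emph{Choice of $T$.} For part 3, take $T=4A/s$. Then $\Lambda''=0$, so \eqref{eq:loss2} is not needed, and the loss is at most $4K^{-2}+\sigma^2\lesssim A^4/(sK)^2$.

For part 2, take $T=4A+(BK/A)^{1/3}$. Combining \eqref{eq:total} with part 1 yields
\[
d-\D_K\lesssim B^{2/3}(A/K)^{4/3}+\min\{A/K,\ A^4/K^2\}.
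\]
If $d\le\log K$, then $A\le3\log K$, so $A^4/K^2\lesssim(A/K)^{4/3}$. If $d>\log K$, then $A\le3B$, and the minimum is at most
\[
(A/K)^{2/3}(A^4/K^2)^{1/3}=A^{2/3}(A/K)^{4/3}\lesssim B^{2/3}(A/K)^{4/3}.
\]
In both cases $d-\D_K\lesssim B^{2/3}(A/K)^{4/3}$. Together with part 1, this proves part 2.
\end{IEEEproof}

\subsection{The Converse}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c>0$ with the following property. For all $d>0$, $\Delta>0$, and $K\ge2$, there is a unimodal density with $\tau<\infty$, infinitely differentiable on $(0,\tau)$, for which
\[
\DML=d\qquad\text{and}\qquad d-\D_K\ge c\min\{1,d\}\,\Psi(d,K).
\]
\end{theorem}

The density rises to a narrow peak through many steep steps. Step structure also underlies the lower bounds of \cite{compton}, for a different problem. Here, a small common shift of the quantiles will move half of the steps away from all cell boundaries. The following lemma lets us prescribe the log-likelihood ratio first and obtain the channel afterwards.

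\begin{lemma}\label{lem:realize}
Let $d>0$, $0<s<1$, $0<\epsilon\le1$, and $\cV=(1-1/\epsilon,1)$. Let $\ell$ be a smooth function on the line that vanishes on $(-\infty,1/4]$ and is first nonincreasing and then nondecreasing. Suppose that $\int_0^1\ell=0$ and
\begin{equation}\label{eq:feasible}
1-\epsilon+\epsilon\int_0^1\big(e^{-s\ell}+e^{(1-s)\ell}\big)\le e^d.
\end{equation}
Then, for $\Delta=1$, there is a unimodal density with $\tau<\infty$, smooth on $(0,\tau)$, such that $\DML=d$. Moreover, under an increasing change of variable from $\cS$ onto $\cV$, the restrictions of $P_0$ and $P_1$ to $\cS$ have densities
\begin{equation}\label{eq:coords}
\epsilon e^{-d-s\ell(v)}\qquad\text{and}\qquad\epsilon e^{-d+(1-s)\ell(v)},\qquad v\in\cV.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:realize}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:conv}]
By scaling, let $\Delta=1$. We may assume $K\ge K_0=10^9$. Indeed, for $2\le K<K_0$ we have $\D_K\le\D_{K_0}$ and $\Psi(d,K_0)\ge K_0^{-4/3}\Psi(d,K)$.

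\emph{The channel.} Take $\epsilon=1$ if $d\ge1$, and $\epsilon=d/2$ otherwise. With $\eta=10^{-6}$, define
\begin{gather*}
\bar d=\max\{1,d\},\qquad\bar A=\bar d+\log K,\qquad N=\big\lceil(\bar dK/\bar A)^{1/3}\big\rceil,\qquad T=\max\{N,\bar d\},\\
H=\frac TN,\qquad m=\frac{\eta\bar d}T,\qquad s=\frac{\bar A}{8T},\qquad\rho=\frac m{4K}.
\end{gather*}
Since $K/(1+\log K)\le\bar dK/\bar A\le K$ and $K\ge K_0$,
\begin{equation}\label{eq:N}
\max\{\log K,K^{1/8}\}\le N\le2K^{1/3}.
\end{equation}
In particular $s\le1/4$ and $2\rho\le m/N$. Also $H\ge1$ and $m\le\eta$.

Put $v_j=1/4+jm/N$ for $1\le j\le N+1$, and let $\beta=2mH(N+1)$, so that $2mT\le\beta\le4mT$. Consider the step function equal to $-jH$ on $[v_j,v_{j+1})$ for $1\le j\le N$, to $\beta$ on $[3/4,\infty)$, and to zero elsewhere. Its integral over $(0,1)$ is zero. Let $\ell$ be its convolution with an even smooth probability density supported in $[-\rho/2,\rho/2]$.

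The jumps are at least $2\rho$ apart, and smoothing adds a function that is odd about each jump. Thus $\int_0^1\ell=0$, and $\ell$ is first nonincreasing and then nondecreasing. It vanishes on $(-\infty,1/4]$ and $[3/8,5/8]$, and equals $\beta$ on $[7/8,1]$.

We have $-T\le\ell\le\beta\le4\eta\bar d$, and the set $\{\ell<0\}$ has length at most $2m$. By \eqref{eq:N}, $me^{sT}=\eta(\bar d/T)e^{\bar d/8}K^{1/8}\le\eta e^{\bar d}$. Since $\bar d\ge1$,
\[
\int_0^1\big(e^{-s\ell}+e^{(1-s)\ell}\big)\le1+2\eta e^{\bar d}+e^{4\eta\bar d}\le e^{\bar d}.
\]
This is \eqref{eq:feasible} for $d\ge1$. For $d<1$, it gives \eqref{eq:feasible} because $1+(e-1)d/2\le e^d$. Take the channel supplied by Lemma~\ref{lem:realize}, and identify $\cS$ with $\cV$. Let $Q$ be the uniform law on $\cV$, whose density is $\epsilon$.

\emph{The cell boundaries.} Fix levels $\uv$. By the continuity in Thm.~\ref{thm:exact}, it suffices to treat $0<u_1<\dots<u_K<1$. Put $\zeta=1/(3000K)$. For $0\le\theta<m/N$, define a probability law $R$ on $\cV$ by
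\[
\frac{dR}{dQ}=\begin{cases}1+4\theta&\text{on }(0,1/4),\\ 1-4\theta+4\zeta&\text{on }(3/8,5/8),\\ 1-8\zeta&\text{on }(7/8,1),\\ 1&\text{elsewhere.}\end{cases}
\]
Then $\E_R\ell=-\epsilon\zeta\beta$. Bounding relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{eq:cost}
\KL(R\|Q)\le\epsilon\big(4\theta^2+4(\theta-\zeta)^2+8\zeta^2\big)\le12\epsilon(\theta^2+\zeta^2).
\end{equation}
Let $t_k$ be the $u_k$-quantile of $R$. Then $\tv\in\cT$ and $R(\cJ_k)=w_k$.

The intervals $\cE_j=(v_j-\rho,v_j+\rho)$, $1\le j\le N$, are disjoint and lie in $[1/4,3/8]$. Call $\cE_j$ \emph{uncut} if it contains no $t_k$. On $[1/4,3/8]$, the distribution function of $R$ is $1-\epsilon+\epsilon(v+\theta)$. Hence $\cE_j$ is uncut unless $v_j+\theta$ is within $\rho$ of one of the points $(u_k-1+\epsilon)/\epsilon$. These $K$ neighborhoods do not depend on $\theta$ and have total length at most $2K\rho=m/2$. As $\theta$ ranges over $[0,m/N)$, the $N$ points $v_j+\theta$ cover an interval of length $m$ exactly once. By averaging, some $\theta$ leaves at least $N/2$ intervals uncut. Fix such a $\theta$.

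\emph{The two exponents.} By data processing and \eqref{eq:coords},
\begin{equation}\label{eq:I0}
I_0(\uv,\tv)\le\KL(R\|P_0)=d+\KL(R\|Q)-s\epsilon\zeta\beta\le d+\KL(R\|Q)-2s\epsilon\zeta mT.
\end{equation}
The cell index is a function of the statistic that collapses each uncut interval to a point. Data processing and the chain rule therefore give
\[
I_1(\uv,\tv)\le\KL(R\|P_1)-\sum_{j\ \mathrm{uncut}}R(\cE_j)\,\KL\big(R(\cdot|\cE_j)\,\|\,P_1(\cdot|\cE_j)\big).
\]
On $\cE_j$, the law $R$ is uniform with mass $2\epsilon\rho$. The function $\ell-\ell(v_j)$ is odd about $v_j$ on this interval, and has absolute value $H/2$ on at least half of it. The conditional relative entropy thus equals
\[
\log\Big(\frac1{2\rho}\int_{\cE_j}\cosh\big((1-s)(\ell-\ell(v_j))\big)\Big)\ge\frac12\log\cosh\frac H4\ge\frac H{80}.
\]
The first inequality uses Jensen's inequality and $1-s\ge1/2$. The second uses the convexity of $\log\cosh$, $H\ge1$, and $\log\cosh(1/4)>1/40$. The subtracted sum is consequently at least $\epsilon\rho NH/80=\epsilon mT/(320K)$. Also,
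\[
\KL(R\|P_1)=d+\KL(R\|Q)+(1-s)\epsilon\zeta\beta\le d+\KL(R\|Q)+\frac{\epsilon mT}{750K}.
\]
Since $1/320-1/750>1/3000$ and $2s\le1$, the last bound in \eqref{eq:I0} holds for $I_1$ as well. With \eqref{eq:cost} and Thm.~\ref{thm:exact}, we obtain
\begin{equation}\label{eq:net}
d-\D(\uv)\ge\epsilon\big(2s\zeta mT-12\theta^2-12\zeta^2\big).
\end{equation}

Let $\Xi=\bar A\bar d/(KT)$. Then $2s\zeta mT=\eta\,\Xi/12000$. Since $T\ge N$ and $N^3\ge\bar dK/\bar A$,
\[
\theta^2\le\frac{\eta^2\bar d^2}{TN^3}\le\eta^2\,\Xi.
\]
Further, $\Xi\ge1/(KN)\ge K^{-4/3}/2$, so $K\ge K_0$ implies $12\zeta^2\le3\cdot10^{-12}\,\Xi$. The right side of \eqref{eq:net} is therefore at least $6\cdot10^{-11}\epsilon\,\Xi$. Finally, $N\le2(\bar dK/\bar A)^{1/3}$ and $\bar d\ge(1+d)/2$ give
\[
\Xi=\frac{\bar A}K\min\Big\{1,\frac{\bar d}N\Big\}\ge\frac14\Psi(d,K).
\]
As $\uv$ was arbitrary and $\epsilon\ge\min\{1,d\}/2$, the theorem follows.
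\end{IEEEproof}

\subsection{Comparing the Two Bounds}

Thms.~\ref{thm:ach} and \ref{thm:conv} together prove \eqref{eq:main}. For fixed $d$ they give the following.

\begin{corollary}\label{cor:rate}
Fix $d>0$. Over unimodal channels with $\DML=d$,
\[
\sup\,(\DML-\D_K)=\Theta\Big(\Big(\frac{\log K}K\Big)^{4/3}\Big),\qquad K\to\infty.
\]
Hence the least $K$ that guarantees a loss of at most $\xi$ on all these channels is $\Theta(\xi^{-3/4}\log(1/\xi))$ as $\xi\downarrow0$. The implied constants depend only on $d$.
\end{corollary}

\begin{remark}[\emph{Fixed channels}]
The density in Thm.~\ref{thm:conv} has to depend on $K$. By part 3 of Thm.~\ref{thm:ach}, each fixed unimodal channel has loss $O(K^{-2}\log^4K)$. For fixed $d$, the slower uniform rate can only come from channels whose optimal Chernoff parameter $s$ approaches an endpoint.
\end{remark}

\begin{remark}[\emph{Scope of the bounds}]
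We have not optimized the constants, and \eqref{eq:main} is a statement about orders of magnitude. For a given channel and small $K$, the exact formula \eqref{eq:exact} should be used instead. Our bounds do not determine the dependence of the worst-case loss on $d$ as $d\downarrow0$.
\end{remark}

\section{Results for Specific Densities}\label{sec:ex}

\subsection{Densities With $\tau=\infty$}

\subsubsection{The L\'evy and IG Distributions}
These densities are proportional to $z^{-3/2}e^{-b/(2z)-az}$ with $b>0$, where $a=0$ for the L\'evy law and $a>0$ for the IG law. As $z\downarrow0$, we have $\Lambda(\Delta+z)\sim-b/(2z)$ and $f_0(\Delta+z)\to f(\Delta)>0$. Hence $\int_\cS f_0\Lambda=-\infty$, and Thm.~\ref{thm:iff} gives $\DFA<\DML$ for every $\Delta$. Also $\DLA=0$.

The relative loss can be large. As $\Delta\downarrow0$, $\DFA=-\log(1-F(\Delta))=O(e^{-b/(4\Delta)})$. Let $z_*$ be the median delay. For each $t$, one of $t$ and $t-\Delta$ is at distance at least $\Delta/2$ from $z_*$. Pinsker's inequality and \eqref{eq:exact} then bound the gain of the median arrival:
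\[
\D(1/2)\ge2\min_\pm\big(F(z_*\pm\Delta/2)-1/2\big)^2\sim\tfrac12f(z_*)^2\Delta^2.
\]
It follows that $\max\{\DFA,\DLA\}/\DML\to0$. The close agreement tabulated in \cite{murin18} therefore does not extend to small $\Delta$. For every fixed $\Delta$, Thm.~\ref{thm:ach} closes the gap at rate $O(K^{-2}\log^4K)$.

\subsubsection{A Gamma Distribution}
The density $f(z)=ze^{-z}$ is not monotone, yet $\DFA=\DML$ for all $\Delta\ge2$. Under $P_0(\cdot|\cS)$, the variable $V=Y-\Delta$ is a mixture of unit-rate gamma laws of shapes $1$ and $2$. Thus $\E\log V\ge-0.58$ and $\E V\le2$. By Jensen's inequality,
\[
\E\Lambda=\Delta+\E\log V-\E\log(V+\Delta)\ge\Delta-0.58-\log(\Delta+2)>0,
\]
and Thm.~\ref{thm:iff} applies.

\subsection{Densities With $\tau<\infty$}

Truncating a L\'evy or IG density at $\tau>\Delta$ leaves $\Lambda$ unchanged near $\Delta$, so $\DFA<\DML$ still holds. On the other hand, the untruncated density tends to zero at the origin and is positive at $\Delta$. For $\tau$ sufficiently close to $\Delta$, we therefore have $\Lambda\le0$ on $\cS$, and $\DLA=\DML$. The agreement between these two gains, observed numerically in \cite{murin18} for short supports, is exact in this range.

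\section{Conclusion}\label{sec:conc}

For one-shot binary signaling with a unimodal delay density, $K$ arrivals of predetermined ranks come within $C\Psi(d,K)$ of the ML diversity gain $d$. For $d\ge1$ and $K\ge2$ this bound is best possible up to an absolute constant. For every fixed $d>0$, the worst-case loss has order $(\log K/K)^{4/3}$. The first and last arrivals attain the ML gain exactly under the sign conditions of Thm.~\ref{thm:iff}. We leave open the sharp dependence on small $d$, and the loss when later ranks may be chosen after earlier arrivals have been seen.

\appendices

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

(a) Let $\phi_i=[\log f_i]_{-2T}^T$. Each $\phi_i$ is unimodal with values in an interval of length $3T$, so its variation is at most $6T$. We claim that on $\cU$,
\[
[\Lambda]_{-T}^T=[\phi_1-\phi_0]_{-T}^T.
\]
This is clear if neither logarithm is clipped. If $\log f_0<-2T$, then $\log f_1>-A\ge-T$ by the definition of $\cU$, and both sides equal $T$. If $\log f_0>T$, then $\log f_1\le0$ by \eqref{eq:basic}, and both sides equal $-T$. The cases in which $\log f_1$ is clipped are symmetric.

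The right side has variation at most $12T$. The set $\cU$ is a union of at most two intervals, so setting the function to zero outside $\cU$ adds at most $4T$.

(b) Let $q=e^df_0^{1-s}f_1^s$, which is a probability density on $\cS$. A maximum dominates a weighted geometric mean, so $g\ge q$. Equality holds on $\cU\cap\{|\Lambda|\le A/s\}$. On the remaining sets,
\begin{align*}
g&=e^{d-A}f_0&&\text{on }\cU\cap\{\Lambda<-A/s\},\\
g&=e^{d-(1-s)A/s}f_1\le e^{d-A}f_1&&\text{on }\cU\cap\{\Lambda>A/s\},\\
g&=e^d\max\{f_0,f_1\}\le q+e^d|f_0-f_1|&&\text{outside }\cU.
\end{align*}
By \eqref{eq:basic}, the integral of $|f_0-f_1|$ outside $\cU$ is at most $2e^{-A}$. Hence $\int(g-q)\le4e^{d-A}=4K^{-2}$.

(c) Let $Q$ have density $q$. The proof of (b) shows that $G(\cE)\le Q(\cE)+4K^{-2}$ for every measurable $\cE$. Since $s$ is an interior minimizer, $\E_Q\Lambda=e^d\Phi'(s)=0$. Moreover, $\E_Qe^{(1-s)\Lambda}=e^dP_1(\cS)\le e^d$. Writing $\Lambda_+=\max\{\Lambda,0\}$, Jensen's inequality gives
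\[
\exp\big(\tfrac12\E_Q\Lambda_+\big)\le\E_Qe^{(1-s)\Lambda_+}\le1+e^d\le e^B.
\]
Thus $\E_Q|\Lambda|=2\E_Q\Lambda_+\le4B$, and $Q(|\Lambda|\ge T/4)\le16B/T$.

For $i=0,1$, consider the sets
\[
\{f_{1-i}>e^{-A}\}\cap\{f_i<e^{-T/2}\}\qquad\text{and}\qquad\{f_i>e^{T/2}\}.
\]
The first is a union of at most two intervals and the second is an interval, which makes six intervals in all. On each of them $|\Lambda|\ge T/4$, by $T\ge4A$ and \eqref{eq:basic}. Each therefore has the required $G$-probability. At any other point of $\cU$, both densities lie in $[e^{-T/2},e^{T/2}]$, so $|\Lambda|\le T$.

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

By definition, $f_0\le e^{-d}ge^{-s\tilde\Lambda}$ and $f_1\le e^{-d}ge^{(1-s)\tilde\Lambda}$. Let $\E_k$ denote expectation under $G(\cdot|\cJ_k)$. Then
\[
(1-s)\log P_0(\cJ_k)+s\log P_1(\cJ_k)\le-d+\log\gamma+\log G(\cJ_k)+e_k,
\]
where
\[
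e_k=(1-s)\log\E_ke^{-s\tilde\Lambda}+s\log\E_ke^{(1-s)\tilde\Lambda}.
\]
To bound $e_k$, replace $\Lambda''$ by its essential infimum on $\cJ_k$ in the first term, and by its essential supremum in the second. This contributes $s(1-s)\omega_k(\Lambda'')$. For $\Lambda'$, Hoeffding's lemma \cite{hoeffding} states that
\[
\log\E_ke^{a\Lambda'}\le a\E_k\Lambda'+a^2\omega_k(\Lambda')^2/8\qquad\text{for all real }a.
\]
Apply it with $a=-s$ and $a=1-s$. The means cancel, and we obtain
\[
e_k\le s(1-s)\big(\omega_k(\Lambda')^2/8+\omega_k(\Lambda'')\big).
\]
Summing over the cells gives
\[
\max_iI_i\ge(1-s)I_0+sI_1\ge d-\log\gamma+\sum_kw_k\log\frac{w_k}{G(\cJ_k)}-\sum_kw_ke_k.
\]
The probability vectors $(w_k)$ and $(G(\cJ_k))$ have partial sums $u_k$ and $\hat G(t_k)$. Their total variation distance is thus at least $\delta$, and by Pinsker's inequality their relative entropy is at least $2\delta^2$. Lemma~\ref{lem:structure}(b) gives $\log\gamma\le4K^{-2}$, which completes the proof.

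\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

Put $p=1-\epsilon e^{-d}\int_\cV e^{-s\ell}$. Condition \eqref{eq:feasible} says that
\begin{equation}\label{eq:p}
p\ge\epsilon e^{-d}\int_0^1e^{(1-s)\ell}>0.
\end{equation}
Define
\[
y(v)=1+\frac{\epsilon e^{-d}}p\int_{1-1/\epsilon}^ve^{(1-s)\ell},\qquad\tau=y(1).
\]
The map $y$ is an increasing diffeomorphism from $\cV$ onto $\cS=(1,\tau)$. Let $f=p$ on $(0,1]$, let $f(y(v))=pe^{-\ell(v)}$ for $v\in\cV$, and let $f=0$ elsewhere. By the assumptions on $\ell$, this function is unimodal and smooth on $(0,\tau)$. Its integral is $p+\epsilon e^{-d}\int_\cV e^{-s\ell}=1$.

We have $f=p$ on $(0,y(0)]$, and \eqref{eq:p} gives $\tau-1\le y(0)$. Hence $f_1=p$ throughout $\cS$. Multiplying $f_0(y(v))$ and $f_1(y(v))$ by $y'(v)$ yields \eqref{eq:coords}. Finally, $\ell$ has mean zero under the probability measure $\epsilon\,dv$ on $\cV$. By Jensen's inequality,
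\[
\Phi(s')=e^{-d}\int_\cV e^{(s'-s)\ell(v)}\,\epsilon\,dv\ge e^{-d},\qquad0\le s'\le1,
\]
with equality at $s'=s$. Proposition~\ref{prop:ML} gives $\DML=d$.

\begin{thebibliography}{99}

\bibitem{murinSP}
Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~Goldsmith, ``Optimal detection for diffusion-based molecular timing channels,'' arXiv:1709.02977, 2017.

\bibitem{sri12}
K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{murinGC}
Y.~Murin, M.~Chowdhury, N.~Farsad, and A.~Goldsmith, ``Diversity gain of one-shot communication over molecular timing channels,'' arXiv:1709.07976, 2017.

\bibitem{murin18}
Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~Goldsmith, ``Exploiting diversity in molecular timing channels via order statistics,'' arXiv:1801.05567, 2018.

\bibitem{mosteller}
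F.~Mosteller, ``On some useful `inefficient' statistics,'' \emph{Ann. Math. Statist.}, vol.~17, 1946.

\bibitem{eubank}
R.~L. Eubank, ``A density-quantile function approach to optimal spacing selection,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp.~494--500, 1981.

\bibitem{benitz}
G.~R. Benitz and J.~A. Bucklew, ``Asymptotically optimal quantizers for detection of i.i.d.\ data,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{hashorva}
E.~Hashorva, C.~Macci, and B.~Pacchiarotti, ``Large deviations for proportions of observations which fall in random sets determined by order statistics,'' \emph{Methodol. Comput. Appl. Probab.}, vol.~15, 2013.

\bibitem{bignozzi}
V.~Bignozzi, C.~Macci, and L.~Petrella, ``Large deviations for method-of-quantiles estimators of one-dimensional parameters,'' arXiv:1611.04765, 2016.

\bibitem{pensia}
A.~Pensia, V.~Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

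\bibitem{compton}
S.~Compton and G.~Valiant, ``Attainability of two-point testing rates for finite-sample location estimation,'' arXiv:2502.05730, 2025.

\bibitem{wang}
Q.~Wang and C.~Gao, ``Instance-optimal adaptive location estimation via multiscale mid-summaries,'' arXiv:2609.20749, 2026.

\bibitem{ditillio}
A.~Di Tillio, M.~Ottaviani, and P.~N. S{\o}rensen, ``Information comparison of order statistics, with applications to auctions and voting,'' arXiv:2607.10435, 2026.

\bibitem{chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~493--507, 1952.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

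\end{thebibliography}

\end{document}
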